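# Gather, Then Broadcast: The Price of Hubs in Multi-Terminal Fair Minimum Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Fair Minimum Labeling* (FML) problem of Oettershagen and Michail, the edges of an undirected graph are activated as cheaply as possible so that a quota of nodes from every group temporally reaches at least $\rho$ terminals. With one terminal this is a static Steiner problem. With several, routes can be interleaved in time in many ways. We ask how much this freedom is worth compared with the simplest design, which gathers information at *hubs* (nodes or edges) and then broadcasts it. If activations have unit cost and all terminals must be reached, we prove that a single hub loses at most **one activation**. For every $\rho$ and all positive edge costs, we prove that hubs lose at most a factor of **4/3**. Both bounds are tight, the second for every $\rho$ strictly between one and the number of terminals. The first bound extends the $2n-4$ theorem for gossip to arbitrary sets of senders and receivers in arbitrary graphs. It also implies that, under unit costs, reaching all terminals can be approximated within exactly the same constant ratios $\alpha>1$ as reaching a single terminal.

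## 1 Introduction

Many networks pay each time a link is switched on, and must deliver data from several populations of devices to several servers. Oettershagen and Michail [16] model this task as FML. They show that with a single terminal the order of the activations is irrelevant to the optimum, which is the size of a Covering Steiner tree. They identify $\rho\ge2$ as the regime in which time matters and leave it for future work.

One way to serve several terminals needs no real scheduling. It collects the data along one tree at a hub, and then distributes it along a second tree. A general labeling can be far more intricate. Streams may split and merge repeatedly, one activation may carry data in both directions, and no relay need ever hold all the data. This suggests the question studied here:

> *How much can an arbitrary temporal labeling save over gathering at hubs and then broadcasting?*

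Using every edge of an optimal solution twice shows that hubs lose at most a factor of two. We determine the exact worst case, which depends on $\rho$.

**The results are the following.**

- **All terminals, unit costs.** One hub is optimal up to one activation (Theorem 4.3 and Corollary 4.4). This holds for every graph and any number of groups and terminals. The extra activation can be necessary, even on arbitrarily long cycles.
- **Any threshold, any positive costs.** Hubs are optimal up to a factor $4/3$ (Theorem 4.5). No smaller factor works for any fixed $\rho$ and number of terminals $|\mathcal T|$ with $1<\rho<|\mathcal T|$, even on unit-cost trees (Theorem 4.6).
- **Algorithms.** Under unit costs, a polynomial-time $\alpha$-approximation for one terminal, with $\alpha>1$ constant, gives one for reaching all terminals (Theorem 5.1). For this case we obtain ratio $2|\mathcal C|$ with $|\mathcal C|$ groups, and ratio $\ln4+\varepsilon$ if every colored node must be served.

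The two long proofs are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and edge costs $w>0$. The case $w\equiv1$ is called *unit-cost*. A node set is *connected* if it induces a connected subgraph. A subtree may consist of one node.

A *labeling* $\lambda$ gives each edge a finite set of positive integer timestamps. Its size is $|\lambda|=\sum_e|\lambda(e)|$ and its cost is $\sum_e w(e)|\lambda(e)|$. A *call* is an edge together with one of its timestamps. A *temporal walk* is a walk along calls with strictly increasing timestamps, and it may be empty. A node $u$ *reaches* $v$ if there is a temporal walk from $u$ to $v$.

An FML instance consists of $G$, groups $V_c\subseteq V$ with quotas $q_c\le|V_c|$ for $c\in\mathcal C$, terminals $\mathcal T\subseteq V$, and a threshold $1\le\rho\le|\mathcal T|$. Nodes that belong to a group are *colored*. A labeling is feasible if, for every $c$, at least $q_c$ nodes of $V_c$ each reach at least $\rho$ terminals. We write $\mathrm{OPT}$ for the minimum cost and assume that some quota is positive. The instance is *all-terminal* if $\rho=|\mathcal T|$. It has *full coverage* if $q_c=|V_c|$ for all $c$.

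Single-terminal FML is equivalent to finding a cheapest subtree that contains the terminal and at least $q_c$ nodes of each $V_c$ [16, Lemma 4.3]. Solutions convert in both directions in polynomial time without increasing the cost.

A *schedule* is a finite set of calls with pairwise distinct timestamps.

**Observation 2.1.** *Every labeling can be turned into a schedule of the same size and cost without destroying any temporal walk.*

*Proof.* Sort the calls by timestamp, break ties arbitrarily, and renumber. ∎

## 3 Related Work

**Temporal Labeling.** Klobas, Mertzios, Molter and Spirakis [11] study Minimum Steiner Labeling. This is the unit-cost all-terminal case in which the nodes to be served are exactly the terminals. They show that some optimal labeling is supported on a tree, or on a tree plus one edge that closes a $4$-cycle. Their result is exact, and it is the closest predecessor of Theorem 4.3. In FML the senders and the terminals are unrelated sets, and their description no longer applies (see the cycles in Section 4.1). Hovav [9] solves the weighted all-pairs problem on cactus graphs. Bellitto et al. [2] treat arbitrary reachability requests with one-way calls when every pair of nodes may communicate.

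**Gossip.** Exchanging all information among $n\ge4$ people takes $2n-4$ calls [1, 8]. Richards and Liestman [17] introduced set-to-set and partial gossip. Lee and Chang [14] solved the set-to-set problem on complete graphs and on trees. Chang and Tsay [4] solved partial gossip on complete graphs. After reversing time, that problem is FML with full coverage of $V$ and $\mathcal T=V$.

Gathering and then broadcasting is folklore, and hubs are also called *pivots*. When all nodes must reach all nodes, a classical characterisation says that the calls contain two spanning trees sharing at most one edge, or else a cycle and two suitable forests. See Krumme [13], and Klasing et al. [10] for the history and a recent proof. Morawietz [15] proved that with one-way calls, arc-disjoint in- and out-branchings with a common root always exist.

These disjointness statements fail once some nodes are only relays. Place $s_1,t_1,s_2,t_2$ at equal distances around a cycle. One call per edge lets each $s_i$ reach each $t_j$. Yet any tree containing $s_1,s_2$ shares a quarter of the cycle with any tree containing $t_1,t_2$. Our proof therefore pays for edges used twice with edges left unused. We know of no earlier bound of this kind for general graphs and general sets of senders and receivers.

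**Connection to Steiner Problems.** The single-terminal case is the Covering Steiner problem [12]. It has a $2|\mathcal C|$-approximation [16, Theorem 4.6], based on Garg's $k$-MST algorithm [7]. With full coverage it is the Steiner tree problem. That problem has a $(\ln4+\varepsilon)$-approximation [3] and can be solved in time $3^kn^{\mathcal O(1)}$ for $k$ required nodes [6]. A recent preprint lowers the $k$-MST ratio below two [19]. Our reduction does not depend on which single-terminal algorithm is used.

## 4 The price of hubs

**Definition 4.1.** A *hub* $h$ is a node or an edge of $G$, with $w(h)=0$ for a node. A *plan* is a triple $(h,T^-,T^+)$, where $T^-$ and $T^+$ are subtrees of $G$ that both contain $h$, and $T^+$ contains at least $\rho$ terminals. The plan *serves* the nodes of $T^-$ and costs
$$w(T^-)+w(T^+)-w(h).$$
We write $\mathrm{HUB}$ for the minimum total cost of a family of plans that together serve at least $q_c$ nodes of every $V_c$.

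This definition does not mention time.

**Lemma 4.2.** *Every such family yields a feasible labeling of no greater cost. Hence $\mathrm{OPT}\le\mathrm{HUB}$. Equality holds if $\rho=1$.*

*Proof.* Consider one plan. If $h$ is an edge, give it timestamp $n$. Give every other edge of $T^-$ the timestamp $n-d$, where $d$ is the number of tree edges between its farther endpoint and $h$. In the same way, give every other edge of $T^+$ the timestamp $n+d$. Then every node of $T^-$ reaches every node of $T^+$. Take the union over all plans.

For $\rho=1$, consider the graph on $V$ formed by the edges that an optimal labeling uses. Each component with a terminal $t$ gives a plan in which $h=T^+=t$ and $T^-$ spans the component. ∎

### 4.1 A structural characterisation of the all-terminal case

**Theorem 4.3.** *Let $S,\mathcal T\subseteq V$ be nonempty, and let $\lambda$ be a labeling under which every node of $S$ reaches every node of $\mathcal T$. Then $G$ has subtrees $T^-\supseteq S$ and $T^+\supseteq\mathcal T$ such that, for some $x\in\{0,1,2\}$,*
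$$|E(T^-)|+|E(T^+)|\le|\lambda|+x,$$
*the trees share at least $\max\{1,2x\}$ nodes, and they share an edge if $x\ge1$.*

The proof, in Appendix A.1, merges the senders into clusters. One cluster can absorb another by paying a second time for the path to the place where their streams meet. The absorbed cluster then no longer needs its other outgoing branches. If the cluster with the cheapest such path does the absorbing, the saving covers the payment in all but one tight case. In that case a whole strongly connected family of clusters is merged at once.

The proof uses no earlier result on gossip. For $S=\mathcal T=V$ it gives $|\lambda|\ge2n-4$.

**Corollary 4.4.** *Every unit-cost all-terminal instance has a single plan that meets all quotas and costs at most $\mathrm{OPT}+1$. In particular,*
$$\mathrm{OPT}\le\mathrm{HUB}\le\mathrm{OPT}+1.$$

*Proof.* Apply Theorem 4.3 to an optimal labeling and the set $S$ of nodes that reach all terminals. If $x=0$, a common node is a hub and the plan costs at most $\mathrm{OPT}$. Otherwise a common edge is a hub and the plan costs at most $\mathrm{OPT}+x-1$. ∎

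The additive term cannot be removed. For $k\ge2$, take the cycle on $\mathbb Z_{2k}$, with full coverage of $S=\{-1,0,k-1,k\}$ and with $\mathcal T=\{0,1,k,k+1\}$. For $i=1,\dots,k$, give timestamp $i$ to the edges $\{-i,-i+1\}$ and $\{k-i,k-i+1\}$. These $2k$ calls let all of $S$ reach all of $\mathcal T$. A subtree containing $S$ or $\mathcal T$ has at least $k+1$ edges. So one plan serving $S$ costs at least $2k+1$, and two plans cost at least $2k+2$.

### 4.2 Intermediate thresholds

When $1<\rho<|\mathcal T|$, two nodes can share part of their routes while counting different terminals. Scheduling can then save a constant fraction of the cost.

**Theorem 4.5.** *Every FML instance, with any threshold and any positive edge costs, satisfies $\mathrm{HUB}\le\frac43\mathrm{OPT}$.*

The proof is in Appendix A.2. It again merges senders. When three or more sets of senders merge, the part paid twice is at most a third of their cost. When only two merge, we take the better of one common hub and two separate hubs.

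**Theorem 4.6.** *For all integers $1<\rho<k$ and every $\varepsilon>0$, there is a unit-cost instance on a tree, with $k$ terminals, threshold $\rho$ and one group, in which $\mathrm{HUB}\ge(\frac43-\varepsilon)\mathrm{OPT}$.*

*Proof.* Join a center $z$ to three terminals $s_1,s_2,r$ by paths of length $\ell$. Attach $\rho-2$ terminals to $r$ as leaves. Join each of the remaining $k-\rho-1$ terminals to $z$ by its own path of length $\ell$. The group is $\{s_1,s_2\}$, with quota two.

Label the paths from $s_1$ and $s_2$ to $z$, then the path to $r$, and then the leaves at $r$. Each $s_i$ reaches itself and $\rho-1$ other terminals, so $\mathrm{OPT}\le3\ell+\rho-2$.

A subtree with $\rho$ terminals contains terminals from two different branches at $z$, so it has at least $2\ell$ edges. Hence two plans cost at least $4\ell$, and one plan serving both nodes costs at least $4\ell-1$. Let $\ell\to\infty$. ∎

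## 5 Approximation Algorithms

### 5.1 A lossless reduction to one terminal

Assume unit costs. For a connected set $R$, contract $R$ to one uncolored node and make it the only terminal. This gives two single-terminal instances:

- $\mathrm{In}(R)$ has groups $V_c\setminus R$ with quotas $\max\{0,q_c-|V_c\cap R|\}$.
- $\mathrm{Out}(R)$ has the single group $\mathcal T\setminus R$, with full coverage.

In either instance, a solution tree with $j$ edges corresponds to a connected superset of $R$ with $j$ additional nodes. The algorithm guesses the hub and solves both instances. Standard partial enumeration removes the additive term of Corollary 4.4. Below, $h$ also denotes the node set of the hub.

**Algorithm 1.** The input is a unit-cost all-terminal instance and an $\alpha$-approximation algorithm for unit-cost single-terminal FML, where $\alpha>1$. Put $k=\lceil1/(\alpha-1)\rceil$.

1. If some sequence of fewer than $k$ calls is feasible, return a shortest one.
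2. Enumerate all hubs $h$ and all connected sets $R^-,R^+\supseteq h$ with $|R^-\setminus h|+|R^+\setminus h|\le k$.
3. For each choice, approximate $\mathrm{In}(R^-)$ and $\mathrm{Out}(R^+)$. Form a plan from spanning trees, both containing $h$, of the two resulting connected sets.
4. Return the labeling that Lemma 4.2 gives for the cheapest plan found.

**Theorem 5.1.** *On every unit-cost all-terminal instance, Algorithm 1 returns a feasible labeling of size at most $\alpha\,\mathrm{OPT}$. It tests $n^{\mathcal O(k)}$ sequences and solves $n^{\mathcal O(k)}$ single-terminal instances, each with at most $n$ nodes and $|\mathcal C|$ groups. If the input has full coverage, so do these instances.*

*Proof.* Only the ratio needs an argument. If step 1 returns a labeling, it is optimal by Observation 2.1. So assume $\mathrm{OPT}\ge k$.

Take the plan $(h,T^-,T^+)$ from the proof of Corollary 4.4, and put
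$$\nu=|V(T^-)\setminus h|+|V(T^+)\setminus h|.$$
For a node hub, $\nu=|E(T^-)|+|E(T^+)|$ and $x=0$. For an edge hub, $\nu$ is two less than this sum and $x\le2$. In both cases $\nu\le\mathrm{OPT}$.

If $\nu<k$, the algorithm tries $R^\pm=V(T^\pm)$. Both subinstances then have optimum zero, and the plan costs at most $\nu+1\le k\le\mathrm{OPT}$.

If $\nu\ge k$, the algorithm tries the node sets of subtrees of $T^-$ and $T^+$ that contain $h$ and have exactly $k$ further nodes in total. The two optima sum to at most $\nu-k$. The plan therefore costs at most
$$1+k+\alpha(\nu-k)\le\alpha\nu\le\alpha\,\mathrm{OPT}.\qquad∎$$

A single-terminal instance is itself all-terminal. So for any bound on the number of groups, the two unit-cost problems admit the same constant ratios $\alpha>1$ in polynomial time. Using [16, Theorem 4.6] and [3] gives the following.

**Corollary 5.2.** *Unit-cost all-terminal FML has a polynomial-time $2|\mathcal C|$-approximation. With full coverage, it has a polynomial-time $(\ln4+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

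### 5.2 Few colored nodes and terminals

**Corollary 5.3.** *Let $S$ be the set of colored nodes. In time $2^{\mathcal O(|S|+|\mathcal T|)}$ times a polynomial, one can compute a feasible labeling of cost at most $\frac43\mathrm{OPT}$. On unit-cost all-terminal instances its size is at most $\mathrm{OPT}+1$.*

*Proof.* For every hub $h$ and every subset of $S$ or of $\mathcal T$, compute a cheapest subtree containing $h$ and the subset, by contracting $h$ and applying [6]. This gives a cheapest plan serving $S'$, for every $S'\subseteq S$. A dynamic program over subsets then gives a cheapest family serving $S'$. The best $S'$ that meets the quotas attains $\mathrm{HUB}$. Apply Lemma 4.2, Theorem 4.5 and Corollary 4.4. ∎

### 5.3 Generalizations

Suppose that each call carries information in only one direction, chosen by the designer. Then the additive term disappears, for all edge costs. The case $S=\mathcal T=V$ goes back to Wolfson and Segall [18]. Let $\mathrm{st}(R)$ be the minimum cost of a subtree containing $R$.

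**Corollary 5.4.** *For nonempty $S,\mathcal T\subseteq V$ and positive edge costs, the minimum cost of one-way calls that let every node of $S$ reach every node of $\mathcal T$ equals*
$$\min_{v\in V}\bigl(\mathrm{st}(S\cup\{v\})+\mathrm{st}(\mathcal T\cup\{v\})\bigr).$$

*Proof.* With a node hub, the labeling of Lemma 4.2 uses each call in one direction. This gives the upper bound.

Conversely, take a solution with $k$ calls and cost $W$. For an integer $N$, replace each edge $e$ by a path of $\lceil Nw(e)\rceil$ edges, and each one-way call by consecutive calls along that path. Theorem 4.3 gives two trees with a common node $z$ and at most $NW+k+2$ edges in total. Shrink them to minimal trees containing $S\cup\{z\}$ and $\mathcal T\cup\{z\}$.

Suppose they share no original node. Then $z$ lies inside the path of an edge $ab$ and is a leaf of both trees. One tree contains the segment from $a$ to $z$, and the other contains the segment from $z$ to $b$. Move the second segment to the first tree, so that both contain $b$.

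Now repeatedly delete leaves that are subdivision nodes. What remains corresponds to two subtrees of $G$ with a common node and total cost at most $W+(k+2)/N$. Let $N\to\infty$. ∎

## 6 Conclusion and future work

In unit-cost FML, hubs lose nothing when $\rho=1$, at most one activation when $\rho=|\mathcal T|$, and a worst-case factor of exactly $4/3$ in between. Two questions remain open here. Can the last activation in the all-terminal case be decided in fixed-parameter time in the number of colored nodes and terminals? With two-way calls and arbitrary costs, is the loss in that case at most the largest edge cost?

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4.3

For a subtree $A$, the notation $|A|$ and all set operations refer to its node set.

**Clusters.** A *cluster* is a triple $(I,A,x)$ consisting of a connected set $I$, a subtree $A$ of $G$, and a *credit* $x\in\{0,1,2\}$. With $Q=I\cap A$, we require that

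- $|Q|\ge\max\{1,2x\}$, and
- at least $x$ edges of $A$ have both endpoints in $Q$.

The thresholds on $|Q|$ match those in the complete-graph formula of Lee and Chang [14]. The *cost* of the cluster is $|I|+|A|-2-x$. Since $|Q|\ge x+1$,
$$|I\cup A|-1\le\mathrm{cost}(I,A,x).\tag{1}$$

**States.** A *state* consists of finitely many clusters $(I_j,A_j,x_j)$, $j\in J$, which may overlap, and a schedule $\Lambda$, such that:

- **(S1)** $S\subseteq\bigcup_jI_j$.
- **(S2)** For every $j$, every terminal is reached under $\Lambda$ from some node of $A_j$.
- **(S3)** $\sum_j\mathrm{cost}_j+|\Lambda|\le|\lambda|$.

A state exists: take the clusters $(\{s\},\{s\},0)$ for $s\in S$ and the schedule from Observation 2.1. Fix a state that lexicographically minimizes
$$\Bigl(|J|,\ |\Lambda|,\ \sum_j|A_j|\Bigr).$$

Cluster $j$ *informs* a node $u$ *before* a call $m$ if some temporal walk from $A_j$ to $u$, possibly empty, uses only calls earlier than $m$. Let $K(m)$ be the set of clusters that inform an endpoint of $m$ before $m$. We use two facts.

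- **(F1)** If $m'$ precedes $m$ on a temporal walk, then $K(m')\subseteq K(m)$.
- **(F2)** Suppose some calls are deleted. Then (S2) still holds for $j$, provided that $A_j$ is enlarged to contain the endpoints of every deleted call $m$ with $j\in K(m)$.

For (F1), note that a cluster in $K(m')$ informs both endpoints of $m'$ once that call has taken place. For (F2), note that every call $m$ on a temporal walk from $A_j$ has $j\in K(m)$, and keep the part of the walk after its last deleted call.

A *leaf* of a tree is a node of degree at most one.

**Lemma A.1.**

1. *Every call $m\in\Lambda$ has $|K(m)|\ge2$.*
2. *For every leaf $v$ of $A_j$, some terminal is reached from $v$ and from no other node of $A_j$.*

*Proof.* (1) Otherwise let $m$ be the earliest call with $|K(m)|\le1$. If $K(m)=\emptyset$, delete $m$. Suppose $K(m)=\{j\}$. By (F1) and the choice of $m$, a walk witnessing $j\in K(m)$ is empty. So one endpoint of $m$ lies in $A_j$. Delete $m$, and attach its other endpoint to $A_j$ along the edge of $m$ if it is not already there. The credit remains valid, and the cost rises by at most one. In both cases (F2) gives a state with fewer calls, a contradiction.

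(2) This is clear if $|A_j|=1$. Otherwise, if the claim fails, deleting $v$ from $A_j$ preserves (S2). We repair the cluster as follows.

- If $v\notin Q_j$, no repair is needed.
- If $v\in Q_j$ and $|Q_j|\ge2$, replace $x_j$ by $\max\{0,x_j-1\}$. This is valid because $Q_j$ loses one node and at most one edge of $A_j$.
- If $Q_j=\{v\}$, then $x_j=0$. Add to $I_j$ the neighbor of $v$ in $A_j$.

The cost does not rise and $|A_j|$ falls, a contradiction. ∎

If $|J|=1$, Lemma A.1 gives $\Lambda=\emptyset$. The single cluster $(I,A,x)$ then satisfies $S\subseteq I$, $\mathcal T\subseteq A$ and $|I|+|A|-2\le|\lambda|+x$. Take $T^+=A$, and let $T^-$ be a spanning tree of $G[I]$ that contains the edges of $A$ inside $Q$. These trees satisfy the theorem.

From now on assume $|J|\ge2$. We derive a contradiction.

**Prices and gains.** For $u\in A_j$, let $d_j(u)$ be the distance from $u$ to $Q_j$ in the tree $A_j$. Let $I_j(u)$ be $I_j$ together with the nodes of a shortest such path. This set is connected, contains $u$, and has $|I_j|+d_j(u)$ nodes. Define the *price* and the *gain* of $u$ by
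$$p_j(u)=x_j+d_j(u),\qquad g_j(u)=|A_j|-1-p_j(u).$$
Then
$$|I_j(u)|+|A_j|-2=\mathrm{cost}_j+p_j(u),\qquad |I_j(u)|-1=\mathrm{cost}_j-g_j(u).\tag{2}$$
Moreover,
$$I_j(u)\cap A_j\text{ has at least }p_j(u)+1\text{ nodes and spans at least }p_j(u)\text{ edges of }A_j.\tag{3}$$

**Lemma A.2.** *For every $u\in A_j$ there is a leaf $v$ of $A_j$, different from $u$ unless $|A_j|=1$, such that*
$$g_j(u)\ \ge\ \bigl(p_j(v)-1\bigr)+\bigl(|Q_j|-2x_j\bigr)\ \ge\ 0.$$

*Proof.* Take the path in $A_j$ from $u$ to a nearest node $q\in Q_j$. Continue it beyond $q$ as far as possible, and let $v$ be the leaf at which it ends. The first $d_j(u)$ nodes and the last $d_j(v)$ nodes of this path lie outside $Q_j$, on opposite sides of $q$. Hence $d_j(u)+d_j(v)\le|A_j|-|Q_j|$, and so
$$g_j(u)\ge|Q_j|-1-x_j+d_j(v).$$
The right-hand side equals the middle expression of the lemma. It is nonnegative because $|Q_j|\ge x_j+1$. ∎

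Let $p^*$ be the minimum of $p_j(v)$ over all clusters $j$ and all leaves $v$ of $A_j$. A leaf of $A_j$ attaining this minimum is a *port* of $j$. Lemma A.2 gives
$$g_i(u)\ge\max\{0,p^*-1\}\qquad\text{for all }i\in J\text{ and }u\in A_i.\tag{4}$$

**Lemma A.3.** *A port $v$ of $j$ lies in no $A_i$ with $i\ne j$, and it is an endpoint of some call of $\Lambda$.*

*Proof.* Suppose $v\in A_i$ with $i\ne j$. Replace clusters $i$ and $j$ by
$$\bigl(I_j(v)\cup I_i(v),\ A_j,\ \min\{1,p^*\}\bigr).$$
This is a cluster by (3). By (2) and (4), its cost is at most
$$\mathrm{cost}_j+p^*+\mathrm{cost}_i-g_i(v)-\min\{1,p^*\}\le\mathrm{cost}_j+\mathrm{cost}_i.$$
We obtain a state with fewer clusters, a contradiction.

If $v$ has no call, the terminal in Lemma A.1(2) is $v$ itself. Another cluster $i$ could then satisfy (S2) only if $v\in A_i$, which we have excluded. ∎

Each port thus belongs to exactly one cluster. For a port $v$ of $j$, define:

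- $m(v)$, the earliest call at $v$, and $y(v)$, its other endpoint;
- $U(v)$, the set of calls on temporal walks that end at $y(v)$ and use only calls earlier than $m(v)$;
- $P(v)$, the set of starting nodes of these walks, including the empty walk;
- $X(v)=\{i: A_i\cap P(v)\ne\emptyset\}$, the clusters that inform $y(v)$ before $m(v)$.

The set $P(v)$ consists of $y(v)$ and the endpoints of the calls in $U(v)$. These calls connect it, so $|P(v)|\le|U(v)|+1$. Every $m'\in U(v)$ has $K(m')\subseteq X(v)$. We also have
$$K(m(v))=X(v)\cup\{j\},\qquad X(v)\ne\emptyset,\qquad j\notin X(v).\tag{5}$$

The first statement follows from Lemma A.3, and the second then follows from Lemma A.1(1). For the third, suppose $u\in A_j\cap P(v)$. Then $u\ne v$, since $v$ has no call before $m(v)$. The node $u$ reaches both endpoints of $m(v)$ by the time of that call. It therefore reaches every node that $v$ reaches, contrary to Lemma A.1(2). In particular, (5) gives $y(v)\notin A_j$.

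**Lemma A.4.** *Let $v$ be a port and let $i\in X(v)$. Then $x_i=1$, $|Q_i|=2$, and cluster $i$ has a port in $Q_i\setminus P(v)$.*

*Proof.* Let $v$ be a port of $j$. Choose $u_i\in A_i\cap P(v)$ for each $i\in X(v)$, and put
$$o_i=|I_i(u_i)\cap P(v)|-1\ge0.$$
Delete the calls in $U(v)\cup\{m(v)\}$. Replace the clusters in $X(v)\cup\{j\}$ by $(I,A,x)$, where
$$I=I_j(v)\cup P(v)\cup\bigcup_{i\in X(v)}I_i(u_i),$$
the tree $A$ is $A_j$ with $y(v)$ attached to $v$, and $x=2$ if $p^*\ge2$ and $x=1$ otherwise.

The set $I$ is connected. By (3), $I\cap A$ has at least $p^*+2$ nodes and spans at least $p^*+1$ edges of $A$, so the credit is valid. Condition (S1) is clear. Among the deleted calls, only $m(v)$ has $j$ in its set $K(\cdot)$, and none has a cluster outside $X(v)\cup\{j\}$ there. So (S2) follows from (F2).

By (2), $|I_i(u_i)\setminus P(v)|=\mathrm{cost}_i-g_i(u_i)-o_i$. The new cluster therefore costs at most
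$$\mathrm{cost}_j+p^*+|U(v)|+2-x+\sum_{i\in X(v)}\bigl(\mathrm{cost}_i-g_i(u_i)-o_i\bigr).$$
We deleted $|U(v)|+1$ calls and reduced the number of clusters. By minimality (S3) must fail, so
$$\sum_{i\in X(v)}\bigl(g_i(u_i)+o_i\bigr)<p^*+1-x.$$
The right-hand side is $0$ if $p^*=0$, and it is $p^*-1$ if $p^*\ge2$. Both cases contradict (4). Hence $p^*=1$, and $g_i(u_i)=o_i=0$ for every $i\in X(v)$.

Apply Lemma A.2 to $u_i$, and let $v_i$ be the resulting leaf. Both brackets in that lemma are now nonnegative, so both vanish. Thus $v_i$ is a port and $|Q_i|=2x_i$. Since $Q_i\ne\emptyset$ and $x_i+d_i(v_i)=1$, we get $x_i=1$, $|Q_i|=2$ and $v_i\in Q_i$. Finally, $|A_i|\ge2$ gives $v_i\ne u_i$, and then $o_i=0$ gives $v_i\notin P(v)$. ∎

**Closed and linked sets.** A nonempty set $M\subseteq J$ is *closed* if every member has a port, and $X(v)\subseteq M$ for every port $v$ of every member. By Lemma A.4, the set of all clusters that have a port is closed. By (5), every closed set has at least two members.

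For a nonempty $Y\subseteq J$, put $\Lambda(Y)=\{m\in\Lambda:K(m)\subseteq Y\}$. Let $H(Y)$ be the union of the graphs $G[I_i\cup A_i]$ for $i\in Y$ and the edges of the calls in $\Lambda(Y)$. Call $Y$ *linked* if $H(Y)$ is connected. In that case, replacing each $G[I_i\cup A_i]$ by a spanning tree and using (1) gives
$$|V(H(Y))|\le1+\sum_{i\in Y}\mathrm{cost}_i+|\Lambda(Y)|.\tag{6}$$

By Lemma A.1(1) and (F1), every call of $\Lambda(Y)$ is joined within $H(Y)$ to some $A_i$ with $i\in Y$. So $Y$ is linked as soon as all these trees lie in one component. This has three consequences.

- Every singleton is linked.
- The union of two intersecting linked sets is linked.
- For a port $v$ of $j$, the set $X(v)$ is linked through $U(v)$, and $X(v)\cup\{j\}$ is linked through $U(v)\cup\{m(v)\}$.

The next argument imitates a familiar proof of Dirac's theorem that chordal graphs have simplicial vertices [5].

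**Lemma A.5.** *There are a closed set $M$ and a cluster $s\in M$ such that $Y=M\setminus\{s\}$ is linked and is not closed.*

*Proof.* Let $M$ be an inclusion-minimal closed set. Let $Y$ be inclusion-maximal among the linked proper subsets of $M$. Neither $Y$ nor $M\setminus Y$ is closed. Hence some $s\in M\setminus Y$ has a port $v$ with $X(v)\cap Y\ne\emptyset$.

The set $Y\cup X(v)$ is linked, and it is contained in $M\setminus\{s\}$ by (5). Maximality gives $X(v)\subseteq Y$. Then $Y\cup\{s\}$ is the union of the intersecting linked sets $Y$ and $X(v)\cup\{s\}$. It is therefore linked, and by maximality it equals $M$. ∎

**The final merge.** Take $M$, $s$ and $Y$ from Lemma A.5. Since $Y$ is not closed, some cluster of $Y$ has a port $v'$ with $s\in X(v')$. By Lemma A.4, $x_s=1$, $|Q_s|=2$, and $s$ has a port $v\in Q_s\setminus P(v')$. Put $y=y(v)$.

Both $y$ and $v'$ are nodes of $H(Y)$. For $y$, this holds because $\emptyset\ne X(v)\subseteq Y$ and $U(v)\subseteq\Lambda(Y)$. Neither node lies in $A_s$, by (5) and Lemma A.3.

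We claim that $y\ne v'$. Otherwise $m(v)$ is a call at $v'$, and there are two cases.

- If $m(v')=m(v)$, then $v=y(v')\in P(v')$, contrary to the choice of $v$.
- If $m(v')$ is earlier than $m(v)$, then $s\in K(m(v'))$ informs $y$ before $m(v)$. So $s\in X(v)$, contrary to (5).

Hence $Q_s\cup\{y,v'\}$ consists of four distinct nodes.

Let $L=\Lambda(M)\setminus\Lambda(Y)$. This is the set of calls $m$ with $s\in K(m)\subseteq M$. By (5) it contains $m(v)$ and $m(v')$. By (F1), a walk witnessing $s\in K(m)$ for $m\in L$ uses only calls of $L$. So $A_s$ and the edges of $L$ form a connected graph. Let $A$ be a spanning tree of this graph that contains $A_s$ and the edge $vy$. Then $|A|\le|A_s|+|L|$.

Put $I=I_s\cup V(H(Y))$. This set is connected through the edge $vy$. The intersection $I\cap A$ contains the four nodes above. It also spans two edges of $A$, namely the edge inside $Q_s$ and $vy$. So $(I,A,2)$ is a cluster. By (6) and $x_s=1$, its cost is
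$$|I|+|A|-4\ \le\ \bigl(|I_s|+|A_s|-3\bigr)+\sum_{i\in Y}\mathrm{cost}_i+|\Lambda(Y)|+|L|\ =\ \sum_{i\in M}\mathrm{cost}_i+|\Lambda(M)|.$$

Replace the clusters of $M$ by this cluster and delete $\Lambda(M)$. Condition (S1) is clear, (S2) follows from (F2), and (S3) follows from the last display. The new state has fewer clusters. This contradiction shows that $|J|=1$ and proves the theorem. ∎

### A.2 Proof of Theorem 4.5

Take an optimal schedule, and let $S$ be the set of nodes that reach at least $\rho$ terminals.

**Events.** An *event* is either a call, weighted by its edge cost, or the *start event* of a node $s\in S$. A start event takes place at $s$ at time zero, has weight zero, and is also denoted by $s$.

Form an acyclic digraph on the events by drawing, at each node of $G$, an arc from every event there to the next one. A call has at most two in-neighbors, and a start event has none. A set of events is *connected* if it induces a weakly connected subgraph. Such a set spans a connected subgraph of $G$ whose cost is at most the weight of the set.

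Let $F(s)$ be the set of events reachable from $s$ in this digraph, including $s$. It is connected, and the subgraph it spans contains at least $\rho$ terminals.

**The invariant.** We maintain a set $L\subseteq S$ of *leaders* and a partition $(S_j)_{j\in L}$ of $S$. An event is *live* if it lies in $F(j)$ for some leader $j$. The *private part* of a leader $j$ is
$$B_j=F(j)\setminus\bigcup_{i\in L\setminus\{j\}}F(i).$$
It contains $j$. It is connected, because a directed path from $j$ to an event of $B_j$ stays in $B_j$.

We also maintain pairwise disjoint sets $Z_j$, $j\in L$, of events that are not live, such that:

- **(a)** $Z_j\cup B_j$ is connected and contains $S_j$.
- **(b)** One plan serves $S_j$ at cost at most $2w(Z_j)+w(F(j))$.
- **(c)** At most two plans serve $S_j$ at total cost at most $\frac43\bigl(w(Z_j)+w(F(j))\bigr)$.

Initially $L=S$, $S_j=\{j\}$ and $Z_j=\emptyset$. For (b) and (c), take $h=T^-=j$ and let $T^+$ be a spanning tree of the subgraph spanned by $F(j)$.

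If the sets $F(j)$, $j\in L$, are pairwise disjoint, summing (c) proves the theorem. Otherwise we reduce the number of leaders as follows.

**Choosing the merge.** Among the leaders with $B_j\ne F(j)$, choose $j$ to minimize $b=w(B_j)$. Let $m$ be the earliest event of $F(j)\setminus B_j$. It is a call.

The call $m$ has an in-neighbor in $F(j)$, which lies in $B_j$ by the choice of $m$. It also has an in-neighbor $a$ that lies in $F(i)$ for another leader $i$. The event $a$ is earlier than $m$ and is not in $B_j$, so $a\notin F(j)$. These are the only two in-neighbors of $m$.

Let $N$ be the connected component of $a$ among the live events outside $F(j)$, and let $X=L\cap N$. For each leader $i\ne j$, the set $F(i)\setminus F(j)$ contains $i$ and is connected, because $F(j)$ is closed under successors. So this set lies inside $N$ if $i\in X$, and it is disjoint from $N$ otherwise. It follows that
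$$N=\bigcup_{i\in X}\bigl(F(i)\setminus F(j)\bigr),\qquad N\cap F(i)=\emptyset\ \text{ for all }i\in L\setminus X.\tag{7}$$
In particular, $X\ne\emptyset$, and $B_i\subseteq N$ for every $i\in X$.

Every $i\in X$ has $B_i\ne F(i)$. Otherwise no arc would join $F(i)$ to another live event, whereas $i$ is connected through $N$ to $m\notin B_i$. The choice of $j$ therefore gives $w(B_i)\ge b$. Private parts are disjoint, so
$$w(N)\ge|X|\,b.\tag{8}$$

**Performing the merge.** Remove $X$ from $L$, and replace $S_j$ and $Z_j$ by
$$S_j'=S_j\cup\bigcup_{i\in X}S_i,\qquad Z_j'=Z_j\cup N\cup\bigcup_{i\in X}Z_i.$$
By (7), the events of $N$ are no longer live. The private parts of the remaining leaders can only grow, so the invariant persists for every leader other than $j$.

The set $Z_j'\cup B_j\cup\{m\}$ contains $S_j'$ and is connected. Indeed, each $Z_i\cup B_i$ with $i\in X$ meets $N$, and $m$ joins $N$ to $B_j$. The call $m$ is now private to $j$, since its in-neighbors lie in $B_j$ and $N$. This proves (a).

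Put $W=w(Z_j')+w(F(j))$. Take the edge of $m$ as the hub. Let $T^-$ and $T^+$ be spanning trees, both containing this edge, of the subgraphs spanned by $Z_j'\cup B_j\cup\{m\}$ and by $F(j)$. This plan serves $S_j'$ at cost at most $W+b$. By (8), $b\le w(Z_j')$, which proves (b).

If $|X|\ge2$, then $W\ge w(N)+w(B_j)\ge3b$, and the same plan proves (c).

If $X=\{i\}$, then (7) gives $F(i)\subseteq N\cup(F(j)\setminus B_j)$. The two plans provided by (b) before the merge together serve $S_j'$. They cost at most
$$2w(Z_i)+w(F(i))+2w(Z_j)+w(F(j))\ \le\ 2W-w(N)-b\ \le\ 2W-2b.$$
Since
$$\tfrac23(W+b)+\tfrac13(2W-2b)=\tfrac43W,$$
the cheaper of the two options proves (c).

Each merge reduces the number of leaders, so the process terminates. ∎

## References

[1] B. Baker and R. Shostak. Gossips and telephones. *Discrete Mathematics* 2:191–193, 1972.

[2] T. Bellitto, J. Bouton Popper, J. Cauvi, B. Escoffier and R. Maistre-Matus. Designing sparse temporal graphs satisfying connectivity requirements. LIPIcs, Schloss Dagstuhl, 2026.

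[3] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM* 60(1), 2013.

[4] G. J. Chang and Y.-J. Tsay. The partial gossiping problem. *Discrete Mathematics* 148, 1996.

[5] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25, 1961.

[6] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

[7] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *STOC*, 2005.

[8] A. Hajnal, E. C. Milner and E. Szemerédi. A cure for the telephone disease. *Canadian Mathematical Bulletin* 15, 1972.

[9] A. Hovav. Approximating optimal labelings for temporal connectivity in doubling and other graphs. arXiv:2612.15766, 2026.

[10] R. Klasing, G. B. Mertzios, H. Molter, N. Morawietz and P. G. Spirakis. Recognizing label-connected graphs. arXiv:2611.05144, 2026.

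[11] N. Klobas, G. B. Mertzios, H. Molter and P. G. Spirakis. The complexity of computing optimum labelings for temporal connectivity. *Journal of Computer and System Sciences* 146:103564, 2024.

[12] G. Konjevod, R. Ravi and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures & Algorithms* 20(3):465–482, 2002.

[13] D. W. Krumme. Reordered gossip schemes. *Discrete Mathematics* 156, 1996.

[14] H.-M. Lee and G. J. Chang. Set to set broadcasting in communication networks. *Discrete Applied Mathematics* 40(3):411–421, 1992.

[15] N. Morawietz. Characterizing label-connected directed graphs. arXiv:2612.31750, 2026.

[16] L. Oettershagen and O. Michail. Fair Minimum Labeling: efficient temporal network activations for reachability and equity. *NeurIPS*, 2025. Revised version: arXiv:2510.03899.

[17] D. Richards and A. L. Liestman. Generalizations of broadcasting and gossiping. *Networks* 18(2), 1988.

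[18] O. Wolfson and A. Segall. The communication complexity of atomic commitment and of gossiping. *SIAM Journal on Computing* 20(3), 1991.

[19] A 1.94281-approximation for $k$-MST. Preprint, arXiv:2612.22839, 2026.
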